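# Optimal Selection Policy for Top-$m$ Alternatives: A Common Posterior Quantile Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the final decision in Bayesian top-$m$ selection: which of the $\binom km$ subsets of $k$ alternatives is most likely to be the true top-$m$ set? For independent normal posteriors with arbitrary variances, we prove that every optimal subset is obtained by ranking the alternatives by one common posterior quantile, whose level depends on the data. Consequently, $O(km^{1/3})$ one-dimensional integrals determine the optimal selection. The result extends to posteriors correlated through a fixed number of factors, and gives a $(1-\varepsilon)$-optimal subset in time polynomial in the input size and $\log(1/\varepsilon)$. The problem becomes NP-hard if either normality or the restriction on correlation is dropped. For independent posteriors, the customary selection of the largest posterior means loses a factor of exactly $2^{\max(m,k-m)-1}$ in the worst case.

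## 1. Introduction

A ranking and selection procedure has two parts. A sampling policy spends the simulation budget, and a selection policy names the winners. For choosing the best $m$ of $k$ alternatives with a high probability of correct selection (PCS), the first part has been studied extensively (Chen et al. 2008, You et al. 2023, Zhang et al. 2023).

Zhang et al. (2023) cast this problem as a stochastic dynamic program. They note that the selection policy could also be optimized, but fix it to take the $m$ largest posterior means. That choice is optimal for expected opportunity cost, the criterion of Goldberger and Rudi (2026), but not for PCS. We ask what the optimal selection is, and whether it can be found without examining all subsets. In one of the experimental settings of Zhang et al., with $k=50$ and $m=15$, there are more than $2\times10^{12}$ subsets.

For equal variances the answer is classical: take the largest means (Bahadur and Goodman 1952, Eaton 1967). For unequal variances and $m=1$, Gupta and Miescke (1988) and Peng et al. (2016) show that this rule can fail. The optimal choice is then found by comparing $k$ integrals (Peng et al. 2018), so no combinatorial difficulty arises. For general $m$, Soliman and Ilyas (2009) pose the problem as a database query and search for a solution by Markov chain Monte Carlo. Procaccia et al. (2012) prove hardness of related set-selection problems for noisy votes. We know of no earlier structural description or polynomial algorithm for normal posteriors with unequal variances.

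Quantiles and thresholds have appeared in other roles. Chen et al. (2008) use a separating threshold to bound PCS from below. Henderson and Newton (2016) and Gu and Koenker (2023) rank by posterior tail probabilities, under criteria that add over alternatives and compare each with a fixed population threshold. Mehta et al. (2020) use a quantile rule to approximately maximize expected order statistics. Enumerating the solutions of a mean–variance trade-off is also a known technique when the objective depends on a set only through two sums (Nikolova et al. 2006). PCS is neither additive nor a function of two such sums, so a different argument is needed.

This paper makes three contributions.

- We prove an exchange inequality for independent random variables. It implies that every PCS-optimal subset for normal posteriors is the top-$m$ set of a linear score.
- We obtain a polynomial algorithm for independent and fixed-rank factor posteriors, and prove NP-hardness when either distributional assumption is removed.
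- We determine the exact worst-case loss of the posterior-mean policy, and show that an exponential loss also occurs on random instances.

Section 2 states the problem. Section 3 derives the optimal policy and its complexity, Section 4 evaluates the posterior-mean policy, and Section 5 concludes. The algorithm and the proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Bayesian Framework

Alternative $i\in\{1,\dots,k\}$ has unknown mean $\mu_i$, and $1\le m<k$. Let $\mathcal E_T$ be the information available once the budget is spent. Suppose that the priors $N(\mu_i^{(0)},(\sigma_i^{(0)})^2)$ are independent and that the replications are independent and normal with known variances $\sigma_i^2$. After $t_i$ replications with sample mean $\bar X_i$, the posteriors are independent $N(a_i,s_i^2)$, where

$$
s_i^{-2}=(\sigma_i^{(0)})^{-2}+t_i\sigma_i^{-2},\qquad a_i=s_i^2\left(\frac{\mu_i^{(0)}}{(\sigma_i^{(0)})^{2}}+\frac{t_i\bar X_i}{\sigma_i^2}\right).
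$$

This holds under any adaptive sampling policy (Peng et al. 2018, Theorem 1).

We allow the more general posterior

$$
\mu_i=a_i+b_i'Y+s_iZ_i,\qquad s_i>0,\quad b_i\in\mathbb R^d, \tag{1}
$$

where $Y\in\mathbb R^d$ and $Z_1,\dots,Z_k$ are independent and standard normal. The independent case is $d=0$. If the prior has the form (1), so does the posterior, as one sees by first conditioning on $Y$. Write $\theta_i=(a_i,s_i,b_i)\in\mathbb R^{d+2}$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

### 2.2. Optimal Selection Policy

The posterior PCS of a set $S$ of size $m$, and its optimal value, are

$$
P(S)=\Pr\Big\{\min_{i\in S}\mu_i>\max_{j\notin S}\mu_j\ \Big|\ \mathcal E_T\Big\},\qquad P^*=\max_{|S|=m}P(S).
$$

Thus $P^*$ is the terminal value in the Bellman equation when sampling and selection are optimized together. The numbers $P(S)$ sum to one, so $P^*\ge2^{-k}$. We write $\widehat{\mathcal F}$ for a set of $m$ largest posterior means.

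For independent posteriors with continuous distribution functions $F_\ell$ and survival functions $G_\ell=1-F_\ell$,

$$
P(S)=\int A\,dB,\qquad A=\prod_{i\in S}G_i,\quad B=\prod_{j\notin S}F_j. \tag{2}
$$

For $i\in S$ and $j\notin S$, let $S-i+j$ be the set obtained by exchanging $i$ for $j$. We call $S$ *locally optimal* if no such exchange increases $P$.

## 3. Efficient Optimal Selection Policy

### 3.1. Structure of the Optimal Subset

Exchanging a selected alternative for a stochastically larger one cannot lower PCS. This fact is of little use here, because normal distributions with different variances are never stochastically ordered. The following lemma allows a group of unselected alternatives to dominate a group of selected ones jointly. It does not assume normality.

**Lemma 1.** *Let $\mu_1,\dots,\mu_k$ be independent, with continuous positive densities on $\mathbb R$. Let $p$ and $q$ be probability vectors on $S$ and on its complement. If*

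$$
\prod_{i\in S}G_i(x)^{p_i}+\prod_{j\notin S}F_j(x)^{q_j}\le1\qquad\text{for all }x, \tag{3}
$$

*then*

$$
\sum_{i\in S}\sum_{j\notin S}p_iq_j\,P(S-i+j)\ge P(S). \tag{4}
$$

*If (3) is strict at some $x$, then (4) is strict.*

Under (1), any obstruction to separating the selected points $\theta_i$ from the others by a suitable hyperplane produces weights satisfying (3), conditionally on $Y$. This gives our main result.

**Theorem 1.** *Under (1), let $S$ be locally optimal. Then there are $\lambda\in\mathbb R$ and $\eta\in\mathbb R^d$ such that*

$$
a_i+\lambda s_i+\eta'b_i\ \ge\ a_j+\lambda s_j+\eta'b_j\qquad\text{for all }i\in S,\ j\notin S, \tag{5}
$$

*with equality only if $\theta_i=\theta_j$. In particular, this holds for every optimal set.*

**Corollary 1.** *Let $d=0$ and let $S$ be optimal. For some $\lambda$, the set $S$ consists of $m$ alternatives with the largest posterior $\Phi(\lambda)$-quantiles. For some $c$, it also consists of $m$ alternatives with the largest values of $\Pr\{\mu_i>c\mid\mathcal E_T\}$.*

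*Proof.* The quantile is $a_i+\lambda s_i$. Choose $c$ between the smallest selected quantile and the largest unselected one. Then $(a_i-c)/s_i\ge-\lambda\ge(a_j-c)/s_j$ for $i\in S$ and $j\notin S$. ∎

The separating parameter of Chen et al. (2008) gives only a bound on the value of PCS. Corollary 1 shows that a suitable value of it identifies the maximizer exactly.

**Remark 1.** The level is explicit when the posteriors nearly coincide. Let $d=0$, $a_i=\varepsilon x_i$ and $s_i=1+\varepsilon y_i$. By symmetry within each group, and invariance under a common shift or scaling,

$$
\frac{dP(S)}{d\varepsilon}\Big|_{\varepsilon=0}=\frac1m\sum_{i\in S}(\kappa_0x_i+\kappa_1y_i)-\frac1{k-m}\sum_{j\notin S}(\kappa_0x_j+\kappa_1y_j).
$$

Shifting or scaling all members of $S$ together in (2) gives

$$
\kappa_r=m(k-m)\int z^r\varphi(z)^2\,\Phi(z)^{k-m-1}\,\Phi(-z)^{m-1}\,dz,\qquad r=0,1 .
$$

Hence $\lambda=\kappa_1/\kappa_0$ is optimal for small $\varepsilon>0$, provided its scores have no tie between ranks $m$ and $m+1$. Comparing $z$ with $-z$ shows that this $\lambda$ has the sign of $k-2m$. In this regime, uncertainty favors an alternative when a minority is selected and counts against it when a majority is.

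**Remark 2.** The proof of Theorem 1 uses only that $Z_i$ has a continuous positive density and strictly log-concave distribution and survival functions. It therefore covers logistic and Gumbel noise. It is also unchanged if $Y$ has an arbitrary density, or if all $Z_i$ are multiplied by a common random scale $R>0$, with $(Y,R)$ independent of the $Z_i$. This includes the multivariate $t$ posterior arising from one unknown common variance factor.

### 3.2. Computation

Call $(\lambda,\eta)$ *generic* if distinct points $\theta_i$ receive distinct scores in (5). Let $\mathcal C$ be the family of top-$m$ sets of generic scores, with ties between identical alternatives broken by index. Algorithm 1 in Appendix A.1 returns the best member of $\mathcal C$.

**Theorem 2.** *Fix $d$.*

*(i) The family $\mathcal C$ contains an optimal set and has $O(k^{d+2})$ members. For $d=0$ it has $O\big(k\min(m,k-m)^{1/3}\big)$ members.*

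*(ii) For rational $\theta_1,\dots,\theta_k$, a set with $P(S)\ge(1-\varepsilon)P^*$ can be computed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*

For $d=0$, the ranking changes only where two of the lines $\lambda\mapsto a_i+\lambda s_i$ cross. Even this crude count leaves at most $\binom{50}{2}+1=1226$ candidates in the example of Section 1. Each is evaluated by the one-dimensional integral (2). The tolerance $\varepsilon$ is needed only to compare these integrals numerically.

### 3.3. Hardness for General Posteriors

**Theorem 3.** *The following problems are NP-hard, already for $k=2m$.*

*(i) Given a centered normal posterior with a rational positive definite covariance matrix, find $S$ with $P(S)\ge e^{-ck}P^*$. Here $c>0$ is an absolute constant.*

*(ii) Given independent posteriors on $[0,1]$ whose densities are piecewise constant, with rational breakpoints and values in $\{\frac12,1,\frac32\}$, find $S$ with $P(S)\ge(1-k^{-14})P^*$.*

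In (ii), each $P(S)$ is still the one-dimensional integral (2). The tractability in Theorem 2 therefore depends on the shape of the posteriors, and does not follow from independence alone.

## 4. Loss of the Posterior-Mean Policy

In this section $d=0$. If $P(S)>1/2$, then $\Pr\{\mu_i>\mu_j\mid\mathcal E_T\}>1/2$ for all $i\in S$ and $j\notin S$, so $S=\widehat{\mathcal F}$. The posterior-mean policy is therefore optimal once confidence is high. Before that point its relative loss can be large.

### 4.1. Worst Case

**Theorem 4.** *(i) For all $k$ and $m$,*

$$
P^*\le2^{\max(m,k-m)-1}\,P(\widehat{\mathcal F}),
$$

*and the constant cannot be reduced.*

*(ii) For any $\lambda$ that depends only on $(k,m)$, the supremum over posteriors of the factor lost by ranking on $a_i+\lambda s_i$ is at least $2^{\min(m,k-m)-1}$.*

Part (ii) shows that the level in Corollary 1 must in general depend on the data.

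### 4.2. Random Instances

The extremal instances in Theorem 4 have widely separated variances. The next result needs only that the variances differ. Its model is a randomized version of the synthetic experiments of Zhang et al. (2023).

**Theorem 5.** *Let the pairs $(\sigma_i^{(0)},\sigma_i)$ be i.i.d. in a compact subset of $(0,\infty)^2$. Draw $\mu_i$ independently from the prior $N(0,(\sigma_i^{(0)})^2)$, and give every alternative a fixed number $n_0\ge1$ of replications. Suppose that $s_i$ is not almost surely constant and that $m/k\to\alpha\in(0,1)\setminus\{1/2\}$. Then*

$$
\liminf_{k\to\infty}\frac1k\log\frac{P^*}{P(\widehat{\mathcal F})}>0\qquad\text{a.s.}
$$

Theorems 4 and 5 concern ratios of probabilities. They do not assert a large absolute gain in PCS.

## 5. Conclusions

For independent normal posteriors, the PCS-optimal top-$m$ selection reduces to a search over one quantile level. It can follow any sampling policy and never lowers the posterior PCS. Each common factor adds one coefficient to the score, whereas unrestricted correlation makes even coarse approximation NP-hard. We leave open whether beta and gamma posteriors have a similar structure, and whether the problem is tractable when every alternative has its own unknown variance.

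## Online Supplements

### A.1. Algorithm

**Algorithm 1.** Optimal selection of top-$m$ alternatives.

1. **Input:** $m$ and $\theta_1,\dots,\theta_k$.
2. **Partition:** For each pair with $(s_i,b_i)\ne(s_j,b_j)$, form the hyperplane of values $(\lambda,\eta)$ at which their scores agree. For $d=0$ these are the points $\lambda=(a_j-a_i)/(s_i-s_j)$.
3. **Rank:** Take one point in each open cell of this arrangement. Record its top-$m$ set, preferring smaller indices among identical alternatives. Remove repeated sets.
4. **Select:** Evaluate $P(S)$ for the recorded sets and return a maximizer.

### A.2. Theoretical Supplements

#### Proof of Lemma 1

Put $\psi(t)=e^t-1-t$, which is nonnegative, increasing and convex on $[0,\infty)$. Let $W,H,F$ be continuously differentiable with $0<F<1$. Set $G=1-F$, $v=-\log F$ and $u=-\log G$. We use two identities:

$$
WG\,d(H/F)=v\,W\,dH+\psi(v)\,H\,(-dW)+d[WH\psi(v)], \tag{6}
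$$

$$
(W/G)\,d(HF)=\psi(u)\,W\,dH+u\,H\,(-dW)+d[WHu]. \tag{7}
$$

Both sides of (6) equal $W(e^v-1)(dH+H\,dv)$. Both sides of (7) equal $W(e^u-1)\,dH+WH\,du$.

Let $A$ and $B$ be as in (2). Introduce the auxiliary distribution function

$$
F_*=\prod_{j\notin S}F_j^{q_j},\qquad G_*=1-F_* .
$$

For any subscript $\ell$, including $*$, write $v_\ell=-\log F_\ell$ and $u_\ell=-\log G_\ell$. Then $v_*=\sum_jq_jv_j$. The function $B/F_*=\prod_jF_j^{1-q_j}$ is nondecreasing and at most one.

*Step 1: average over the entering alternative.* Fix $i\in S$, and take $W=A/G_i$ and $H=BF_i$. These lie in $(0,1]$, with $W$ nonincreasing and $H$ nondecreasing.

For $F=F_j$ with $j\notin S$, and for $F=F_*$, the last term of (6) integrates to zero. Indeed, $WH\psi(v)\le H/F\le F_i\to0$ at $-\infty$, and $WH\psi(v)\le\psi(v)\to0$ at $+\infty$. Therefore

$$
P(S-i+j)=\int WG_j\,d(H/F_j)=\int v_jW\,dH+\int\psi(v_j)H\,(-dW).
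$$

The measures $W\,dH$ and $H(-dW)$ are nonnegative and do not depend on $j$. Jensen's inequality, followed by (6) with $F=F_*$, gives

$$
\sum_jq_jP(S-i+j)\ \ge\ \int WG_*\,d(H/F_*)=\int(\widetilde W/G_i)\,d(\widetilde HF_i), \tag{8}
$$

where $\widetilde W=AG_*$ and $\widetilde H=B/F_*$.

*Step 2: average over the leaving alternative.* Apply (7) to $\widetilde W$ and $\widetilde H$, with $G=G_i$ or $G=G_*$. In both cases $\widetilde W\le G$. Hence $0\le\widetilde W\widetilde Hu\le ue^{-u}$, which vanishes at both ends of the line. The right side of (8) thus equals $J(u_i)$, where

$$
J(u)=\int\psi(u)\,\widetilde W\,d\widetilde H+\int u\,\widetilde H\,(-d\widetilde W).
$$

Likewise,

$$
J(u_*)=\int(\widetilde W/G_*)\,d(\widetilde HF_*)=\int A\,dB=P(S).
$$

The two measures in $J$ are nonnegative and do not depend on $i$. Condition (3) says that $\bar u:=\sum_ip_iu_i\ge u_*$. Hence $\sum_ip_i\psi(u_i)\ge\psi(\bar u)\ge\psi(u_*)$, and

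$$
\sum_{i,j}p_iq_jP(S-i+j)-P(S)\ \ge\ \sum_ip_iJ(u_i)-J(u_*)\ \ge\ \int(\bar u-u_*)\,\widetilde H\,(-d\widetilde W)\ \ge\ 0 .
$$

The last measure has a positive density, and $\bar u-u_*$ is continuous. The integral is therefore positive if (3) is strict at some point. ∎

#### Proof of Theorem 1

Let $\mathcal P$ be the set of pairs $(i,j)$ with $i\in S$, $j\notin S$ and $\theta_i\ne\theta_j$. If it is empty, there is nothing to prove. Otherwise define

$$
D=\operatorname{conv}\{\theta_i-\theta_j:(i,j)\in\mathcal P\},\qquad L=\{(t,0,\mathbf 0):t\le0\}.
$$

We claim that $D\cap L=\emptyset$. Suppose instead that a probability vector on $\mathcal P$ gives a point of $L$. Its marginals $\alpha$ and $\beta$ satisfy

$$
\sum_i\alpha_ia_i\le\sum_j\beta_ja_j,\qquad\sum_i\alpha_is_i=\sum_j\beta_js_j=:\bar s,\qquad\sum_i\alpha_ib_i=\sum_j\beta_jb_j .
$$

Define probability vectors by $p_i=\alpha_is_i/\bar s$ and $q_j=\beta_js_j/\bar s$.

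Given $Y=y$, the means are independent and $F_\ell(x)=\Phi(z_\ell)$, where $z_\ell=(x-a_\ell-b_\ell'y)/s_\ell$. For all $x$ and $y$,

$$
\sum_ip_iz_i-\sum_jq_jz_j=\frac{\sum_j\beta_ja_j-\sum_i\alpha_ia_i}{\bar s}\ge0 .
$$

Since $\log\Phi$ is concave,

$$
\prod_i\Phi(-z_i)^{p_i}+\prod_j\Phi(z_j)^{q_j}\le\Phi\Big(-\sum_ip_iz_i\Big)+\Phi\Big(\sum_jq_jz_j\Big)\le1 .
$$

This is (3). By strict concavity and strict monotonicity, equality throughout requires all $z_\ell$ of positive weight to be equal.

Some pair $(i,j)\in\mathcal P$ has $p_iq_j>0$. Since $\theta_i\ne\theta_j$, the functions $z_i$ and $z_j$ of $x$ are different for almost every $y$. So (4) holds strictly, conditionally on almost every $y$. The weights do not depend on $y$, and integration gives

$$
\sum_{i,j}p_iq_jP(S-i+j)>P(S).
$$

This contradicts local optimality and proves the claim.

The convex set $D$ is compact and $L$ is a closed convex cone. Thus there is a vector $w$ whose inner product is positive on $D$ and nonpositive on $L$. The second property gives $w_1\ge0$. By compactness of $D$, we may increase $w_1$ slightly and keep the first property. Dividing by $w_1>0$ gives a vector $(1,\lambda,\eta)$ for which (5) is strict on $\mathcal P$. ∎

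#### Proof of Theorem 2

*(i)* Let $S$ be optimal. The strict inequalities in Theorem 1 persist under small changes of $(\lambda,\eta)$, so we may take this pair to be generic. Identical alternatives are exchangeable under (1). Breaking their ties by index therefore gives a member of $\mathcal C$ with the same PCS as $S$.

To count $\mathcal C$, fix one generic score for each member and replace $a_i$ by $a_i-i\delta$. For small $\delta>0$, every member is strictly separated from its complement by a hyperplane. This remains true after a further small perturbation of the points into general position.

Hyperplanes cut off at most $2\sum_{r=0}^{d+2}\binom{k-1}{r}$ subsets of $k$ points in $\mathbb R^{d+2}$ (Cover 1965). Lines cut off $O(km^{1/3})$ subsets of size $m$ from $k$ points in general position in the plane (Dey 1998). Applying the second bound also to complements proves (i).

*(ii)* An arrangement of $O(k^2)$ rational hyperplanes in fixed dimension can be constructed in polynomial time (Edelsbrunner et al. 1986), so $\mathcal C$ can be listed in polynomial time. Since $P^*\ge2^{-k}$, it suffices to evaluate each $P(S)$ within $\varepsilon2^{-k-1}$. Splitting according to the largest unselected alternative gives

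$$
P(S)=\sum_{j\notin S}\mathbb E\Big[\prod_{i\in S}\Phi(-w_{ij})\prod_{\ell\notin S,\ \ell\ne j}\Phi(w_{\ell j})\Big],\qquad w_{\ell j}=\frac{a_j-a_\ell+(b_j-b_\ell)'Y+s_jZ_j}{s_\ell}.
$$

Let $K$ be a positive integer and put $\delta=e^{-K^2/2}$. Restrict $(Y,Z_j)$ to $[-K,K]^{d+1}$. Replace $\Phi$ by $0$ below $-K$ and by $1$ above $K$. On $[-K,K]$, replace $\Phi$ and $\varphi$ by Taylor polynomials with error at most $\delta/K$, using a rational approximation of $1/\sqrt{2\pi}$. Degree $O(K^2)$ suffices. The total error is $O(k^2\delta)$, so we may take $K^2=O(k+\log(1/\varepsilon))$.

For each $j$, the hyperplanes $w_{\ell j}=\pm K$ divide the cube into $O(k^{d+1})$ rational polytopes. On each polytope, the integrand is a rational polynomial of degree $O(kK^2)$ in $d+1$ variables. As $d$ is fixed, triangulating these polytopes and integrating the polynomials exactly takes polynomial time. ∎

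#### Proof of Theorem 3

*(i)* There is a constant $\gamma\in(0,1)$ such that finding a cut of at least $1-\gamma$ times the maximum size is NP-hard in graphs of maximum degree three (Alimonti and Kann 2000). Take such a graph with $n$ vertices, none isolated, edge set $E$ and adjacency matrix $M$. Then $|E|\ge n/2$, and the maximum cut has at least $|E|/2$ edges.

Let $Y\sim N(0,(I+\varepsilon M)^{-1})$, with $0<\varepsilon\le1/10$ to be chosen. For $x\in\{\pm1\}^n$, let $\omega(x)=\Pr\{\operatorname{sign}Y=x\}$. With independent standard normals $\xi_v$,

$$
\omega(x)=2^{-n}\det(I+\varepsilon M)^{1/2}\,\mathbb E\exp\Big(-\varepsilon\sum_{vw\in E}x_vx_w|\xi_v\xi_w|\Big).
$$

The variables $\zeta_{vw}=-x_vx_w(|\xi_v\xi_w|-2/\pi)$ have mean zero, and $\sum_{vw\in E}x_vx_w=|E|-2\operatorname{cut}(x)$. Hence

$$
\log\omega(x)=\text{const}+\frac{4\varepsilon}\pi\operatorname{cut}(x)+r(x),\qquad r(x)=\log\mathbb E\,e^{\varepsilon\sum_e\zeta_e}.
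$$

Each edge meets at most four others, so $E$ splits into five matchings. Within a matching the $\zeta_e$ are independent. Jensen's and Hölder's inequalities give

$$
0\le r(x)\le\frac15\sum_e\log\mathbb E\,e^{5\varepsilon\zeta_e}\le C\varepsilon^2|E|
$$

for an absolute constant $C$, because $\mathbb E e^{t|\xi_v\xi_w|}<\infty$ for $t<1$.

Fix a rational $\varepsilon$ with $C\varepsilon\le\gamma/\pi$. Put $c=\varepsilon\gamma/(8\pi)$ and $\omega^*=\max_x\omega(x)\ge2^{-n}$. If $\operatorname{cut}(x)$ is below $1-\gamma$ times the maximum, then

$$
\log\frac{\omega^*}{\omega(x)}\ge\frac{2\varepsilon\gamma}\pi|E|-C\varepsilon^2|E|\ge4cn. \tag{9}
$$

Create $k=2n$ alternatives $\mu_{v,\pm}=\pm Y_v+8^{-n}Z_{v,\pm}$, with independent standard normal $Z_{v,\pm}$, and let $m=n$. Their covariance matrix is rational, positive definite and of polynomial size.

Each $Y_v$ has variance at least $1/2$, so $\Pr\{|Y_v|\le8^{-n}|Z_{v,\pm}|\}\le8^{-n}$. Outside an event of probability at most $2n8^{-n}$, the top-$m$ set is therefore $S_{\operatorname{sign}Y}$, where $S_x=\{(v,x_v):v=1,\dots,n\}$. This error is $o(e^{-4cn}\omega^*)$. For large $n$, any set with $P(S)\ge e^{-2cn}P^*$ must then be some $S_x$ with $\omega(x)>e^{-4cn}\omega^*$. By (9), $x$ is a cut of the required size.

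*(ii)* We reduce from minimum bisection, which is NP-hard (Garey et al. 1976). Take a graph on $k=2m\ge4$ vertices with edges numbered $e=1,\dots,N$, where $N\le k^2/2$. Let $h_e$ be the tent function with slopes $\pm\frac12$ on

$$
\big[\tfrac12+(e-1)k^{-4},\ \tfrac12+ek^{-4}\big].
$$

Extend it to the mirror interval by $h_e(1-x)=-h_e(x)$, and by zero elsewhere. Give vertex $\ell$ the distribution function $F_\ell(x)=x+\sum_{e\ni\ell}h_e(x)$ on $[0,1]$. Its density has the required form.

The supports of the $h_e$ have disjoint interiors. So (2) gives

$$
P(S)=\binom km^{-1}+\sum_e\rho_e(|S\cap e|),
$$

where $\rho_e$ does not depend on the other edges. We compute it in the instance containing only $e$.

All distributions are symmetric about $\frac12$, so $P(S)=P(S^c)$ and $\rho_e(0)=\rho_e(2)$. The identity $\sum_SP(S)=1$ then gives $\rho_e(1)=-\frac{m-1}m\rho_e(2)$. Directly from (2),

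$$
\rho_e(2)=m\int x^{m-1}(1-x)^{m-2}\big(h_e^2-2(1-x)h_e\big)dx=\frac m2\int[x(1-x)]^{m-2}h_e^2\,dx,
$$

where the second equality averages over $x\mapsto1-x$. Consequently,

$$
P(S)=\text{const}-\sum_{e\text{ cut by }S}w_e,\qquad w_e=\frac{k-1}2\int[x(1-x)]^{m-2}h_e^2\,dx .
$$

On the supports we have $4x(1-x)\ge1-k^{-4}$, and $\int h_e^2=k^{-12}/24$. Thus $(1-k^{-3})w\le w_e\le w$, where $w=(k-1)2^{-k}k^{-12}/3$.

If $S$ is not a minimum bisection, then $P^*-P(S)\ge w(1-Nk^{-3})\ge w/2$. Also $P^*\le\binom km^{-1}+Nw\le(k+2)2^{-k}$. The relative loss of such a set is at least $k^{-12}/12>k^{-14}$. ∎

#### Proof of Theorem 4

*Upper bound.* Shift all means so that $a_i\ge0$ on $\widehat{\mathcal F}$ and $a_j\le0$ elsewhere. Condition on $|\mu_1|,\dots,|\mu_k|$, and relabel so that these values decrease. The signs are conditionally independent. Alternative $\ell$ has the sign predicted by $\widehat{\mathcal F}$, positive inside and negative outside, with conditional probability $r_\ell\ge1/2$.

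Reveal the signs in order. Each revealed alternative is the largest of those remaining if it is positive, and the smallest if it is negative. For a set $S$, let $\tau(S)$ be the first index by which all of $S$ or all of its complement has appeared. Then $S$ is the top-$m$ set exactly when the first $\tau(S)$ signs are positive on $S$ and negative off $S$.

With $\nu=\min(m,k-m)$, we have $\nu\le\tau(S)\le k-1$. The conditional probability of any $S$ is therefore at most $r_1\cdots r_\nu$. That of $\widehat{\mathcal F}$ is at least

$$
r_1\cdots r_{k-1}\ge2^{-(k-1-\nu)}r_1\cdots r_\nu .
$$

Taking expectations proves the bound, since $k-\nu=\max(m,k-m)$.

*Lower bounds.* Fix $\lambda$ and put $p=\Phi(-\lambda)$. Take $s_\ell=R^{-\ell}$ and $a_\ell=-\lambda s_\ell$, and let $R\to\infty$. The signs are independent and positive with probability $p$. The event $|\mu_1|>\dots>|\mu_k|$ has probability tending to one. The description above gives these limits:

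| Set $S$ | Limit of $P(S)$ |
|---|---|
| $\{1,\dots,m\}$ | $p^m$ |
| $\{k-m+1,\dots,k\}$ | $(1-p)^{k-m}$ |
| contains $k-1$ but not $k$ | $p^m(1-p)^{k-m-1}$ |
| contains $k$ but not $k-1$ | $p^{m-1}(1-p)^{k-m}$ |

All scores $a_\ell+\lambda s_\ell$ are zero. For each $R$, an arbitrarily small change of the means makes any prescribed set the unique choice of this score, and $P$ is continuous in the means. The supremum of the loss is thus at least

$$
\max\big\{(1-p)^{-(k-m-1)},\ p^{-(m-1)}\big\}.
$$

This equals $2^{\max(m,k-m)-1}$ at $\lambda=0$, and is at least $2^{\nu-1}$ for every $\lambda$. ∎

#### Proof of Theorem 5

By reflecting and taking complements, we may assume $\alpha<1/2$. The pairs $(a_i,s_i)$ are i.i.d. copies of a pair $(a,s)$. Given the variances, $a$ is centered normal with variance bounded away from zero and infinity. Let $x_0>0$ satisfy $\Pr\{a>x_0\}=\alpha$.

In the notation of (2), put $g_S=AB$ and $\bar g_S=\max_xg_S(x)$. The value $g_S(x)$ is the probability that exactly the members of $S$ exceed $x$. Also $A\le\min(1,\bar g_S/B)$. Hence

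$$
\bar g_S\le P(S)\le\int_0^1\min(1,\bar g_S/y)\,dy=\bar g_S\big(1+\log(1/\bar g_S)\big). \tag{10}
$$

Almost surely, the $m$th largest $a_i$ tends to $x_0$, and $\widehat{\mathcal F}$ differs from $\{i:a_i>x_0\}$ in $o(k)$ alternatives, all with $a_i$ near $x_0$. By the strong law, for every rational $x$,

$$
\frac1k\log g_{\widehat{\mathcal F}}(x)\to\Lambda(x):=\mathbb E\Big[\mathbf 1_{\{a>x_0\}}\log\Phi\Big(\frac{a-x}s\Big)+\mathbf 1_{\{a\le x_0\}}\log\Phi\Big(\frac{x-a}s\Big)\Big].
$$

These functions are concave, so the convergence is locally uniform. Since $\Lambda\to-\infty$ at both ends, the maxima converge as well. By (10), $k^{-1}\log P(\widehat{\mathcal F})\to\Lambda(x_1)$, where $x_1$ maximizes $\Lambda$.

The conditional density of $a$ is larger at $x_0-y$ than at $x_0+y$ for every $y>0$. Therefore

$$
\Lambda'(x_0)=\mathbb E\Big[\frac{\operatorname{sign}(x_0-a)}s\cdot\frac{\varphi(|a-x_0|/s)}{\Phi(|a-x_0|/s)}\Big]>0,
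$$

and $x_1>x_0$.

Choose $s'<s''$ such that both $\{s\le s'\}$ and $\{s\ge s''\}$ have positive probability. Take $\delta\in(0,x_1-x_0)$ so small that

$$
z':=\frac{x_0+\delta-x_1}{s'}<z'':=\frac{x_0-\delta-x_1}{s''}.
$$

For some $\kappa>0$ and all large $k$, at least $\kappa k$ members of $\widehat{\mathcal F}$ have $s_i\le s'$ and $a_i\le x_0+\delta$. For these, $(a_i-x_1)/s_i\le z'$. Similarly, at least $\kappa k$ nonmembers have $s_j\ge s''$ and $a_j\ge x_0-\delta$, so that $(a_j-x_1)/s_j\ge z''$.

Exchanging one alternative of each kind multiplies $g_S(x_1)$ by at least

$$
\varrho=\frac{\Phi(z'')\,\Phi(-z')}{\Phi(-z'')\,\Phi(z')}>1 .
$$

Make $\lfloor\kappa k\rfloor$ disjoint exchanges and apply the lower bound in (10). This gives

$$
\liminf_{k\to\infty}\frac1k\log P^*\ge\Lambda(x_1)+\kappa\log\varrho,
$$

which exceeds the limit of $k^{-1}\log P(\widehat{\mathcal F})$. ∎
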